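\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\title{Voltage Collapse Stabilization:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voltage collapse occurs when constant power loads ask for more than a network can deliver. Avraam, Rines, Sarker, Paganini and Mallada proposed a controller that counters it in a star DC network by curtailing flexible loads, and analyzed it through the spectrum of the closed-loop Jacobian. We give a short proof of their stability theorem, corrected where it is false. The proof computes no eigenvalues. Each load tracks a target conductance, and local stability follows from the triangle inequality.

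For demand below capacity, we prove the theorem as stated. For demand above capacity, its claim that there is only one stable equilibrium is false, already with two loads. Assuming that the prescribed curtailment is feasible, we prove this claim among the states where the voltage is at least half the source voltage or no flexible load exceeds its conductance threshold. We also find exactly the demands and weights for which the unrestricted claim holds at every controller gain, and prove it for all of them.
\end{abstract}

\section{Introduction}\label{sec:intro}

A load that regulates its power responds to a falling voltage by raising its conductance, which lowers the voltage further. When demand exceeds the capacity of the network, this feedback ends in voltage collapse \cite{vcv}. For a star direct current (DC) network, Avraam, Rines, Sarker, Paganini and Mallada \cite{source} introduced the \emph{Voltage Collapse Stabilizer} (VCS), which assigns a conductance threshold to each flexible load. Their main result \cite[Theorem~6]{source} asserts that the VCS stabilizes the point where all demands are met if the network is underloaded, and a point of fair curtailment if it is overloaded. It also asserts that there is no competing stable equilibrium, at high voltage in the first case and anywhere in the second.

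The argument in \cite{source} first describes the equilibria associated with each subset of the flexible loads. It then factors the characteristic polynomial with the matrix determinant lemma, and locates the roots of the resulting secular equation using an external result on rank-one perturbations. We know of no other proof for this controller.\footnote{Statement numbers and comparisons refer to the arXiv text of \cite{source}. We have not compared it with the proceedings version \cite{acc}.} The later paper \cite{am} treats a different controller, with additional states, by the Routh--Hurwitz criterion. Three questions arise:
\begin{itemize}
\item Can the spectral analysis be avoided?
\item In which region is the intended operating point the only stable one?
\item When does this uniqueness extend to all states?
\end{itemize}

In this paper we answer them by viewing each load as tracking a target, which is either its threshold or the conductance that would meet its demand at the present voltage. One estimate then proves local stability in both regimes, and competing equilibria are excluded by signs and a power balance (Theorem~\ref{thm:main}).

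The underload half of \cite[Theorem~6]{source} is obtained as stated. \emph{The overload half is false as printed}, so it has to be corrected. It needs the curtailment to be feasible, and even then other stable equilibria may exist. Under feasibility, we prove that any such equilibrium has both a voltage below half the source voltage and a flexible load above its threshold. Theorem~\ref{thm:exact} then proves the printed statement, which concerns every gain, for all demands and weights for which it is true.

Our tools are classical. The Lyapunov function is a weighted $\ell_1$ norm, as is standard for monotone and diagonally dominant systems; see, e.g., \cite{coogan}. Reading stability from the slope of a scalar steady-state map is an idea we take from Angeli and Sontag \cite{as}, and monotonicity has been applied to constant power loads in \cite{matveev}. From \cite{source} we keep the indexing of equilibria, their reduction to a scalar equation, the sign that makes an oversupplied load at its threshold unstable, and the use of total conductance to detect collapse. No result of these papers is assumed below.

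Section~\ref{sec:prelim} sets up the model and the claims of \cite{source}. Section~\ref{sec:stab} contains the short proof. Section~\ref{sec:exact} determines when the unrestricted claim holds, Section~\ref{sec:num} gives explicit counterexamples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{DC Power Network Model}

A source of voltage $E>0$ feeds $n$ parallel loads through a line of conductance $g_l>0$. The set $N$ of loads is split into a nonempty set $F$ of \emph{flexible} loads and a set $I$ of \emph{inflexible} loads. Load $i$ has conductance $g_i\ge0$ and demand $P_{0,i}\ge0$. For a vector $y$ and $S\subseteq N$, we write $y_S=\sum_{i\in S}y_i$ and $S^c=N\setminus S$. The load voltage is $v=Eg_l/(g_l+g_N)$, load $i$ draws $P_i=v^2g_i$, and the line capacity is $P_{\max}=E^2g_l/4$.

We measure conductance in units of $g_l$, power in units of $P_{\max}$, and time in units of $4/E^2$. The gain $\kappa$ below is then $g_l$ times the gain of \cite{source}, so no generality is lost. Put
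\[
p_i=\frac{P_{0,i}}{P_{\max}},\qquad s=g_N,\qquad h(s)=\frac{(1+s)^2}{4}.
\]
Then $P_i(g)=g_i/h(s)$. The function $h$ is increasing for $s\ge0$, and $h(1)=1$. Since $h(s)-s=(s-1)^2/4$,
\begin{equation}\label{eq:cap}
P_N(g)\le1,\quad\text{with equality only if } s=1.
\end{equation}
Let $M=\{g\ge0:s<1\}$. Its closure $\cl(M)=\{g\ge0:s\le1\}$ is the region where $v\ge E/2$.

\subsection{Voltage Collapse Stabilizer}

Given weights $\theta_i>0$ for $i\in F$, let $\gamma_i=\theta_i\sum_{j\in F}\theta_j^{-1}$, and let $\varepsilon=p_N-1$ be the excess demand. Define
\begin{equation}\label{eq:gbar}
\bar g_i=p_i-\varepsilon/\gamma_i\quad(i\in F),\qquad \bar g_i=p_i\quad(i\in I).
\end{equation}
For $i\in F$ we call $\bar g_i$ the \emph{threshold} of load $i$. As $\sum_{i\in F}1/\gamma_i=1$, we have $\bar g_N=1$. For a gain $0<\kappa<\infty$, the closed loop of \cite{source} is
\begin{equation}\label{eq:vcs}
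\dot g_i=\alpha_i(g_i)\,\bigl(p_i-P_i(g)\bigr),\qquad i\in N,
\end{equation}
where $\alpha_i=1$ for $i\in I$ and
\[
\alpha_i(g_i)=\frac{\kappa(\bar g_i-g_i)}{1+\kappa(\bar g_i-g_i)},\qquad i\in F.
\]
The state space is $\R^n_{\ge0}$ without the poles $g_i=\bar g_i+1/\kappa$, $i\in F$. Every equilibrium belongs, for some $G\subseteq F$, to the set $E_G$ of states with
\begin{equation}\label{eq:EG}
g_i=\bar g_i\quad(i\in G),\qquad g_i=p_ih(s)\quad(i\in G^c).
\end{equation}

In this notation, \cite[Theorem~6]{source} makes two claims, for every $0<\kappa<\infty$:
\begin{itemize}
\item[(C1)] If $p_N>1$, then $E_F\cap\cl(M)$ is a single point, and no other equilibrium shares its asymptotic stability.
\item[(C2)] If $p_N<1$, then $E_\emptyset\cap\cl(M)$ is a single point, and no other equilibrium in $\cl(M)$ shares its asymptotic stability.
\end{itemize}
Each claim includes the asymptotic stability of that point. To correct (C1) we need the following notion.

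\begin{definition}[Feasible Curtailment]
When $p_N>1$, the curtailment is \emph{feasible} if $\bar g_i\ge0$ for all $i\in F$ and $p_I<1$. In that case we set
\[
B=\{g\ge0:\ g_i\le\bar g_i\text{ for all }i\in F\}.
\]
\end{definition}

Feasibility says that no load must shed more than its demand, and that the inflexible loads alone do not exhaust the line. The simulations in \cite{source} already indicate that a condition of this kind is needed, and Theorem~\ref{thm:exact} shows that this one is necessary. A solution starting in $B$ stays there, since each hyperplane $g_i=\bar g_i$, $i\in F$, is invariant, and $\dot g_i\ge0$ at points of $B$ with $g_i=0$.

\section{Stability of the Controller}\label{sec:stab}

\subsection{Characterization of Equilibria}

Summing \eqref{eq:EG} shows that the total conductance of a point of $E_G$ is a root of
\begin{equation}\label{eq:Q}
Q_G(s):=\bar g_G+p_{G^c}\,h(s)-s .
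\end{equation}
Conversely, each root determines through \eqref{eq:EG} one vector with that total. It belongs to $E_G$ if it lies in the state space.

The two alternatives in \eqref{eq:EG} correspond to two ways of writing \eqref{eq:vcs}:
\begin{align}
\dot g_i&=\frac{\kappa\,(p_i-P_i(g))}{1+\kappa(\bar g_i-g_i)}\,\bigl(\bar g_i-g_i\bigr), && i\in F,\label{eq:formA}\\
\dot g_i&=\frac{\alpha_i(g_i)}{h(s)}\,\bigl(p_ih(s)-g_i\bigr), && i\in N.\label{eq:formB}
\end{align}
When its leading coefficient is positive, each equation moves $g_i$ toward a target, namely $\bar g_i$ or $p_ih(s)$.

\subsection{Stability Analysis}

Our only lemma says that such tracking is stable if the targets, added together, vary more slowly than $s$.

\begin{lemma}[Tracking Criterion]\label{lem:track}
Let $g^*\in E_G$ have total conductance $s^*$. Suppose that $P_i(g^*)<p_i$ for $i\in G$, that $\alpha_i(g_i^*)>0$ for $i\in G^c$, and that
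\[
\rho:=p_{G^c}\,\frac{1+s^*}{2}<1.
\]
Then $g^*$ is locally exponentially stable.
\end{lemma}

\begin{proof}
Use \eqref{eq:formA} for $i\in G$ and \eqref{eq:formB} for $i\in G^c$. Let $k_i>0$ be the leading coefficient at $g^*$, and let $c_i\ge0$ be the slope of the target at $s^*$. Thus $\sum_ic_i=p_{G^c}h'(s^*)=\rho$. With $x=g-g^*$ and $\|x\|=\sum_i|x_i|$,
\[
\dot x_i/k_i=-x_i+c_i(s-s^*)+o(\|x\|),\qquad |s-s^*|\le\|x\|.
\]
Hence the right time derivative $D^+$ satisfies
\[
D^+|x_i|/k_i\le-|x_i|+c_i\|x\|+o(\|x\|),
\]
also when $x_i=0$. Summing over $i$, the norm $V=\sum_i|x_i|/k_i$ obeys $D^+V\le-(1-\rho)\|x\|+o(\|x\|)$. So $D^+V\le-cV$ near $g^*$ for some $c>0$, and $V$ decays exponentially.
\end{proof}

We can now prove (C2) and the corrected form of (C1).

\begin{theorem}[Stability of the VCS]\label{thm:main}
Consider \eqref{eq:vcs} with any $0<\kappa<\infty$.
\begin{itemize}
\item[(1)] Let $p_N>1$ and let the curtailment be feasible. Then $E_F\cap\cl(M)=\{\bar g\}$, and $\bar g$ is locally exponentially stable. There is no other equilibrium in $\cl(M)$, and every other equilibrium in $B$ is unstable.
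\item[(2)] Let $p_N<1$. Then $E_\emptyset\cap\cl(M)$ is a single point, which lies in $M$ and is locally exponentially stable. Every other equilibrium in $\cl(M)$ is unstable.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Here $0\le\bar g_i<p_i$ for $i\in F$. Since $\bar g_N=1$ and $h(1)=1$, we have $\bar g\in E_F\cap\cl(M)$ and $P_i(\bar g)=\bar g_i$. Lemma~\ref{lem:track} applies with $G=F$ and $\rho=p_I<1$.

At any equilibrium $g$ with $s\le1$, each $P_i(g)$ equals $p_i$ or $\bar g_i/h(s)$, and so is at least $\bar g_i$. These lower bounds add up to $1$. By \eqref{eq:cap} they are all attained and $s=1$, so $g=\bar g$.

At an equilibrium $g\in B$ with total $s^*>1$, every flexible load has $P_i(g)\le g_i\le\bar g_i<p_i$, so $g\in E_F$. Then $Q_F$ has the two roots $1<s^*$. This forces $p_I>0$ and $Q_F>0$ on $(s^*,\infty)$. Raise one inflexible conductance by an arbitrarily small amount. The flexible loads stay at their thresholds, and summing \eqref{eq:formB} over $I$ gives $\dot s=Q_F(s)/h(s)$. Hence $s\to\infty$, and $g$ is unstable.

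(2) Here $\bar g_i>p_i$ for $i\in F$. On $[0,1]$ the function $Q_\emptyset$ has slope $p_N(1+s)/2-1<0$, and $Q_\emptyset(0)\ge0>Q_\emptyset(1)$. So it has exactly one root $s^*$ there, and $s^*<1$. The point $g^*=h(s^*)p$ has $g_i^*\le p_i<\bar g_i$, and hence $\alpha_i(g_i^*)>0$, for $i\in F$. Lemma~\ref{lem:track} applies with $G=\emptyset$ and $\rho\le p_N<1$.

Any other equilibrium $g\in\cl(M)$ has $g_j=\bar g_j$ for some $j\in F$, and then $P_j(g)\ge\bar g_j>p_j$. The coefficient in \eqref{eq:formA} is therefore below a negative constant on a neighborhood of $g$. Any nonzero deviation $g_j-\bar g_j$ grows exponentially until the solution leaves that neighborhood, so $g$ is unstable.
\end{proof}

\begin{remark}
At $\bar g$, flexible load $i$ sheds $\varepsilon/\gamma_i$. These amounts add up to $\varepsilon$ and are proportional to $1/\theta_i$, which is the allocation sought in \cite{source}.
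\end{remark}

\section{Uniqueness on the Whole State Space}\label{sec:exact}

Theorem~\ref{thm:main}(1) leaves out the states with $s>1$ in which some flexible load exceeds its threshold. We now show that (C1) can fail there, and decide when it holds for all gains.

\begin{theorem}[Exact Range of (C1)]\label{thm:exact}
Let $p_N>1$. Claim (C1) holds for every $0<\kappa<\infty$ if and only if the curtailment is feasible and
\begin{equation}\label{eq:cond}
(p_I+p_j)\,\bigl(1+\bar g_{F\setminus\{j\}}\bigr)\ge1\qquad\text{for all }j\in F.
\end{equation}
If the curtailment is feasible and the inequality fails for $j$, there is a second locally exponentially stable equilibrium for every $\kappa\ge\gamma_j/\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that (C1) holds. As $E_F$ is nonempty, $\bar g\ge0$. So $\bar g$ is the point of $E_F\cap\cl(M)$, and $p_I=1-\bar g_F\le1$. If $p_I=1$, then $Q_F(s)=(s-1)^2/4$, and raising an inflexible conductance sends $s$ to infinity as in the previous proof. This contradicts stability, so the curtailment is feasible.

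Assume feasibility from now on. For $j\in F$, write $H=F\setminus\{j\}$ and $q=p_I+p_j>0$. The quadratic $Q_H$ has minimum value $1+\bar g_H-1/q$, attained at $s=2/q-1$. Thus the inequality for $j$ in \eqref{eq:cond} says that $Q_H\ge0$ everywhere.

\emph{Suppose that it fails for $j$.} Then $q<1$, so the negative minimum lies to the right of $1$, while $Q_H(1)=p_j-\bar g_j>0$. Hence $Q_H$ has a root $s^*\in(1,2/q-1)$. Let $g^*$ be given by \eqref{eq:EG} with $G=H$ and $s=s^*$. Then $\rho=q(1+s^*)/2<1$, and $P_i(g^*)\le\bar g_i<p_i$ for $i\in H$. Also $g_j^*-\bar g_j>p_j-\bar g_j=\varepsilon/\gamma_j$. For $\kappa\ge\gamma_j/\varepsilon$, the numerator and denominator of $\alpha_j(g_j^*)$ are therefore both negative. By Lemma~\ref{lem:track}, $g^*\ne\bar g$ is locally exponentially stable.

\emph{Suppose that it holds for all $j$.} By Theorem~\ref{thm:main}, we need only consider an equilibrium $g^*\in E_G$ with $s^*>1$ and $g_j^*>\bar g_j$ for some $j\in F$. With $H=F\setminus\{j\}\supseteq G$,
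\[
0=Q_G(s^*)=Q_H(s^*)+\sum_{i\in H\setminus G}\bigl(p_ih(s^*)-\bar g_i\bigr).
\]
The first term is nonnegative and each summand is positive, so $G=H$. On the invariant set $\{g_i=\bar g_i,\ i\in H\}$, define near $g^*$
\[
W(g)=g_I+\int_{g_j^*}^{g_j}\frac{d\xi}{\alpha_j(\xi)}.
\]
By \eqref{eq:formB}, $\dot W=Q_H(s)/h(s)\ge0$. Since $\partial W/\partial g_j\ne0$ and $g_j^*>0$, this set contains states arbitrarily close to $g^*$ with $W>W(g^*)$. A solution from such a state cannot both stay near $g^*$ and converge to it. So $g^*$ is not asymptotically stable.
\end{proof}

\begin{remark}
Under feasibility, put $b_j=\bar g_{F\setminus\{j\}}$. Since $p_I+p_j=1-b_j+\varepsilon/\gamma_j$, condition \eqref{eq:cond} reads
\[
\frac{\varepsilon}{\gamma_j}\ge\frac{b_j^2}{1+b_j}\qquad\text{for all }j\in F.
\]
It always holds with one flexible load. With two or more, some $b_j$ is positive, and the condition requires a sufficiently large overload.
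\end{remark}

\begin{remark}
The proof of (C1) in \cite{source} relies on its Theorem~5, which states that $E_G$ is empty under overload whenever $G\subsetneq F$. The last display in the proof of that theorem equates $\sum_{i\in G}P_i$ with an expression whose value is $\sum_{i\in G}(P_i-P_{0,i})$. The contradiction derived there comes from this slip.
\end{remark}

\section{Numerical Illustrations}\label{sec:num}

All values in this section are exact. Take $N=F=\{1,2\}$, $\theta_1=\theta_2$, and $p_1=p_2=16/27$. Then $\varepsilon=5/27$, the curtailment is feasible, and $\bar g=(1/2,1/2)$ is locally exponentially stable for every $\kappa$. However,
\[
Q_{\{1\}}(s)=\tfrac4{27}\bigl(s-\tfrac54\bigr)\bigl(s-\tfrac72\bigr),
\]
and each root gives a counterexample to (C1).

\smallskip\noindent
\textbf{Case 1 ($\kappa>4$):} At the equilibrium $(1/2,3/4)$ we have $P_1=32/81<p_1$, $\alpha_2=\kappa/(\kappa-4)>0$, and $\rho=2/3$. It is locally exponentially stable by Lemma~\ref{lem:track}. Load 2 is served in full, and load 1 bears all the curtailment.

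\smallskip\noindent
\textbf{Case 2 ($\kappa<2/5$):} At the equilibrium $(1/2,3)$ we have $\alpha_2=-5\kappa/(2-5\kappa)<0$. The Jacobian is triangular, with diagonal entries $-40\kappa/81$ and $16\alpha_2/243$, so this point is locally exponentially stable. It satisfies $g_i<\bar g_i+1/\kappa$ for both loads. Thus (C1) is not repaired by keeping the state below the poles of the controller.

\section{Conclusions}\label{sec:concl}

One $\ell_1$ estimate and a power balance replace the spectral analysis of the VCS. They prove the underload claim of \cite{source} as stated and, for feasible curtailment, the overload claim on $\cl(M)\cup B$. On the whole state space, the overload claim holds for all gains exactly when the curtailment is feasible and \eqref{eq:cond} is satisfied. When \eqref{eq:cond} fails, we have not classified the additional stable equilibria for each individual gain. It would also be useful to know whether they can be reached when demands vary in time, since a threshold can then drop below the current conductance of its load.

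\end{document}
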